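\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The slope of an overdispersed Poisson regression model\\ with measurement errors of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a response with finite variance, conditional mean $\mu=\exp(\beta_0+\beta^\top X)$ and conditional variance $\phi\mu+\alpha\mu^2$, where $\alpha>-1$ and $\beta\neq0$. The explanatory variable $X$ is observed once, with an independent additive error. The dispersion parameters and the distributions of $X$ and of the error are all unknown. For a single explanatory variable, we prove that $(\beta,\phi,\alpha)$ is identified unless the distribution of $\beta X$ belongs to one of five explicit families or its cumulant generating function is within a bounded distance of a normal one. In each of the five families, identification fails for some error distribution. When $\alpha$ is known, as in the quasi-Poisson model, the only exception is a Gamma distributed $\mu$. For $p$ explanatory variables with tails lighter than normal and errors that may depend on each other arbitrarily, we prove identification for every slope outside at most $p$ hyperplanes. We determine the exceptional slopes exactly when the response depends on $X$ only through $\mu$. Outside these exceptions, and under exponential moment conditions, a minimum distance estimator is $\sqrt n$-consistent and asymptotically normal.
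\end{abstract}

\section{Introduction}\label{S1}
Count data commonly depart from the Poisson regression model in two ways. The explanatory variable is measured with error, and the counts vary more than the Poisson distribution allows. The first departure biases the usual slope estimator, whereas the second does not. They are hard to tell apart, because measurement error itself produces overdispersion in the observed data \cite{guo}. The usual remedy is outside information: a known error distribution, repeated measurements, or an instrument. We ask whether the observed pairs alone are enough.

Nakamura \cite{nak} constructed a corrected score function for a known normal error. Kukush et al.\ \cite{kuk} compared it with the na\"ive and structural estimators in the Poisson model. Wada and Kurosawa \cite{wk} removed the normality assumptions. They expressed the limit of the na\"ive estimator through cumulant generating functions and inverted this relation to obtain a consistent estimator. Their correction requires those functions, which they take from parametric families. More recently, Woolsey and Huang \cite{wh} reduced the bias under non-normal errors using assumed or externally estimated error moments, and Evdokimov and Zeleneev \cite{ez} treated general moment models with an error variance that shrinks with the sample size.

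Without outside information, the classical results concern the linear model. Geary \cite{gea} estimated its slope from higher cumulants, and Reiers{\o}l \cite{rei} proved that, with independent errors, the slope is identified unless the explanatory variable is normal. See Ben-Moshe \cite{bm} for several variables and Nghiem et al.\ \cite{ngh} for estimation. Schennach and Hu \cite{sh} and Gassiat et al.\ \cite{gas} obtained identification of nonlinear regression functions. They require an additive regression error that is independent of $X$, which excludes the usual models for counts. If the response is exactly Poisson given an independent multiplicative random effect, then identification can be reduced to Reiers{\o}l's theorem by recovering the mixing distribution. This reduction does not apply when only a mean and a variance function are specified, and it does not provide a $\sqrt n$-consistent estimator.

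We prove a counterpart of Reiers{\o}l's theorem for the log-linear mean with variance $\phi\mu+\alpha\mu^2$. We start from the generating function calculation of \cite{wk}, carry it to the second moment of the response, and let the argument of the generating functions vary. This gives two observable curves from which the error distribution cancels. One is an affine image of the other, shifted horizontally by the slope. The main work is to find the distributions of $X$ for which this shift is ambiguous. For one explanatory variable and a nonzero slope, they lie in five explicit families or are nearly normal in a precise sense (Theorem \ref{T1}). No bounded variable and no Gamma variable is among them. For $p$ variables with tails lighter than normal, ambiguity is confined to slopes in at most $p$ hyperplanes (Theorem \ref{T2}). Neither result restricts the distribution of the error. Outside the exceptions, and given exponential moments, matching the two empirical curves yields an asymptotically normal estimator (Theorem \ref{T3}).

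Section \ref{S2} introduces the model and the two curves. Section \ref{S3} treats one explanatory variable, and Section \ref{S4} treats several. Section \ref{S5} gives the estimator and applies it to a Gamma explanatory variable with a normal or Gamma error.

\section{Preliminary}\label{S2}
This section fixes the model, derives the basic identity, and collects three analytic facts.

\subsection{Overdispersed Poisson regression models with errors}
Let $X$ be a random vector in $\R^p$ that is not concentrated on an affine hyperplane. Let $Y$ satisfy $\E[Y^2]<\infty$ and
\begin{equation}\label{model}
\E[Y\mid X]=\mu=\exp(\beta_0+\beta^\top X),\qquad \Var(Y\mid X)=\phi\mu+\alpha\mu^2,
\end{equation}
where $\phi\in\R$ and $\kappa:=1+\alpha>0$. We observe $Y$ and $W=X+U$, where $U$ is independent of $(X,Y)$. The case $\alpha=0$ is the quasi-Poisson model. The case $\phi=1$ contains the negative binomial model, the Poisson-lognormal model, and the Poisson model with a constant probability of extra zeros.

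We call a distribution of $(Y,X,U)$ with these properties a \emph{structure}. A parameter is \emph{identified} at a structure if it takes the same value at every structure with the same distribution of $(Y,W)$. The conditions on $X$ imposed below concern only the true structure, and never its competitors. When we say that $\phi$ or $\alpha$ is known, we mean that the competitors share its value.

\subsection{Two observable curves}
Write $M(t)=\E[e^{t^\top X}]$, $K=\log M$, $M_U(t)=\E[e^{t^\top U}]$ and $N_j(t)=\E[Y^je^{t^\top W}]$. By Jensen's inequality, $\E[\mu^2]\le\E[Y^2]$, so $M(2\beta)<\infty$. Whenever the expectations converge absolutely, independence and (\ref{model}) give
\begin{gather*}
N_0(t)=M(t)M_U(t),\qquad N_1(t)=e^{\beta_0}M(t+\beta)M_U(t),\\
N_2(t)=\phi N_1(t)+\kappa e^{2\beta_0}M(t+2\beta)M_U(t).
\end{gather*}
We set $r(t)=e^{\beta_0}M(t+\beta)/M(t)$. Where the denominators do not vanish,
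\begin{equation}\label{key}
\frac{N_1(t)}{N_0(t)}=r(t),\qquad s(t):=\frac{N_2(t)}{N_1(t)}=\phi+\kappa\,r(t+\beta).
\end{equation}
For every error distribution, (\ref{key}) holds at all small $t\in i\R^p$. If $\beta\neq0$, strict convexity of $K$ shows that $r$ is strictly increasing in the direction $\beta$ on the interior of its real domain.

By (\ref{key}), we are led to ask when $r$ satisfies
\begin{equation}\label{shift}
r(t+\delta)=A+B\,r(t)
\end{equation}
for some $\delta\neq0$ and real constants $A,B$.

\subsection{Analytic tools}
We use two classical facts.
\begin{itemize}
\item[(F1)] A function that is holomorphic in a rectangle or strip, continuous up to a boundary segment, and zero on that segment vanishes identically. This follows from Schwarz reflection.
\item[(F2)] If the moment generating function of a real random variable is finite on an interval of positive length, then it has no analytic continuation across a finite endpoint of its interval of convergence. This is Landau's theorem \cite[Chapter II, Theorem 5b]{wid}.
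\end{itemize}

The third fact is a version of the argument behind the Bohr--Mollerup theorem. Let $f_1,f_2$ be smooth and convex on $[1,\infty)$. Suppose that $(f_1-f_2)'$ is periodic and $f_2'(u)=o(u)$ as $u\to\infty$. The negative part of $(f_1-f_2)''$ is periodic and at most $f_2''$, whose average over $[1,u]$ tends to zero. This negative part therefore vanishes. Thus $(f_1-f_2)'$ is both monotone and periodic, and we obtain the following.

\begin{lemma}\label{L1}
If $f_1,f_2$ are smooth and convex on $[1,\infty)$, $(f_1-f_2)'$ is periodic, and $f_2'(u)=o(u)$, then $(f_1-f_2)'$ is constant.
\end{lemma}

\section{Identification with one explanatory variable}\label{S3}
Here we solve (\ref{shift}) for $p=1$ and $\beta\ne0$ and deduce the first theorem. In the derivations we replace $(X,U,W)$ by $(\beta_0+\beta X,\beta U-\beta_0,\beta W)$. Then
\[
\beta_0=0,\qquad \beta=1,\qquad r(t)=M(t+1)/M(t),
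\]
and $M$ is finite on $[0,2]$. In the interior of their domains, convexity of $K$ gives
\begin{equation}\label{sandwich}
r'(t)>0,\qquad \log r(t-1)\le K'(t)\le\log r(t).
\end{equation}

\subsection{The exceptional distributions}
Let $h,k,\theta>0$, $q=e^{-h}$ and $(q)_j=\prod_{l=1}^j(1-q^l)$. Let $\nu$ be a nonzero locally finite measure on $\R$ that is invariant under translation by $h$. We call a random variable \emph{exceptional} if, after a translation, its distribution is proportional to one of those in Table \ref{tab}. We call it \emph{nearly normal} if its cumulant generating function is finite on $\R$ and differs from that of a nondegenerate normal distribution by a bounded function.

\begin{table}[h]
\centering
\caption{The exceptional distributions ($j=0,1,2,\dots$)}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Type & Distribution, up to a constant factor & $r(t)$\\
\midrule
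(a) & $\exp(kx-e^x)\,dx$ & $t+k$\\
(b) & mass $q^{kj}/(q)_j$ at $-jh$ & $1-q^{t+k}$\\
(c) & mass $\theta^jq^{j(j+1)/2}/(q)_j$ at $jh$ & $1+\theta q^{-t}$\\
(d) & $e^{kx}\prod_{l\ge0}(1+q^le^x)^{-1}\,\nu(dx)$ & $q^{-t-k}-1$\\
(e) & $\exp\{-x^2/(2h)\}\,\nu(dx)$ & $q^{-t-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

These distributions are known in other contexts. Type (a) is the logarithm of a Gamma variable. Types (b) and (c) are scaled Euler and Heine distributions \cite{bb}. Types (d) and (e) occur in the $q$-Laguerre and lognormal moment problems \cite{chr,pak}, the latter going back to Stieltjes. Every normal distribution is of type (e).

Suppose that $M$ is finite on $[0,\infty)$. A translation of $X$ multiplies $r$ by a positive constant. If $r$ is affine, we may therefore take $r(t)=t+k$, where $k=r(0)>0$. Then $e^X$ has the integer moments of a Gamma distribution, and these determine it. This is type (a).

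Next, let $r(t)=a+be^{\eta t}$, where necessarily $b\eta>0$, and put $h=|\eta|$. By uniqueness of the Laplace transform, this form of $r$ is equivalent to
\begin{equation}\label{pearson}
(e^x-a)\,F(dx)=b\,F(dx-\eta),
\end{equation}
where $F$ is the distribution of $X$ and $F(dx-\eta)$ is that of $X+\eta$. Since $r>0$, after a translation we have one of three cases: $a=1$; or $a=-1$, $\eta>0$, $b=q^{-k}$; or $a=0$, $\eta>0$, $b=q^{-1/2}$.

If $a=1$, the two sides of (\ref{pearson}) have opposite signs on $\{x:x\eta<0\}$, so $F$ vanishes there. By induction, it vanishes strictly between $j\eta$ and $(j+1)\eta$ for every $j\ge0$. The masses $p_j$ at $j\eta$ satisfy $(e^{j\eta}-1)p_j=bp_{j-1}$. This gives (b) if $\eta<0$, since then $-1<b<0$, and (c) if $\eta>0$. In the other two cases, the function $w$ multiplying $\nu$ in (d) or (e) satisfies $(e^x-a)w(x)=bw(x-h)$. Hence (\ref{pearson}) says exactly that $F/w$ is invariant under translation by $h$.

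Conversely, each distribution in the table has $M<\infty$ on $[0,\infty)$, and the same calculations give the last column.

\begin{lemma}\label{L2}
$X$ is exceptional if and only if $M$ is finite on $[0,\infty)$ and $r$ has the form $a+bt$ or $a+be^{\eta t}$ there. The form of $r$ determines the type as in Table \ref{tab}.
\end{lemma}

\subsection{Solutions of the shift equation}
We first note a continuation principle.
\begin{itemize}
\item[(F3)] If $r$ continues from $(0,1)$ to a real analytic function on $(0,\infty)$, then $M$ is finite on $[0,\infty)$. If it continues to a positive real analytic function on $(-\infty,1)$, then $M$ is finite on $(-\infty,0]$.
\end{itemize}
Indeed, $M(t)=r(t-1)M(t-1)$ would continue $M$ across a finite right endpoint, and $M(t)=M(t+1)/r(t)$ would continue it across a finite left endpoint. Both contradict (F2).

Now suppose that a real analytic continuation of $r$ from $(0,1)$ to an open interval $J$ satisfies (\ref{shift}) on a nonempty open subinterval of $J\cap(J-\delta)$. As $r$ is not constant, $B\ne0$. Inverting the relation if necessary, we take $\delta>0$. The relation holds on all of $J\cap(J-\delta)$ and so continues $r$ analytically to $\R$. By (F3), $M$ is finite on $[0,\infty)$, and (\ref{shift}) holds for the actual ratio $r$ on $(0,\infty)$. Since $r'(t+\delta)=Br'(t)$, we have $B>0$. We distinguish three cases.

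\medskip\noindent\textbf{Case 1: $B\le1$.}
Here $A>0$, because $r$ is positive and increasing. Also $r(t)=O(t)$, so $K'(t)=o(t)$ by (\ref{sandwich}). For independent copies $X_1,X_2$ of $X$,
\[
r'(t)=\frac{L(t)}{M(t)^2},\qquad L(t)=\tfrac12\E\bigl[(X_1-X_2)(e^{X_1}-e^{X_2})e^{t(X_1+X_2)}\bigr].
\]
The function $L$ is the Laplace transform of a nonzero positive measure, so $\log L$ is convex. The derivative of $\log r'=\log L-2K$ has period $\delta$. Lemma \ref{L1} gives $r'(t)=cB^{t/\delta}$ for a constant $c$. By Lemma \ref{L2}, $X$ is of type (a) if $B=1$ and of type (b) if $B<1$.

\medskip\noindent\textbf{Case 2: $B>1$ and $A\neq0$.}
Put $a=A/(1-B)\neq0$ and $g=r-a$. The function $g$ is meromorphic on $\re z>0$ and satisfies $g(z+\delta)=Bg(z)$, which continues it meromorphically to $\C$. It is positive on $\R$, because $(B-1)g(t)=r(t+\delta)-r(t)>0$ for $t>0$. We show that $g$ is an exponential function by counting the zeros of $M$.

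\emph{An upper bound for the number of zeros.} The ratio $g'/g$ is periodic and $g(t)/r(t)\to1$ as $t\to\infty$. Hence $(\log r)'$ is bounded on $[1,\infty)$. By (\ref{sandwich}), $K'(y)-K'(x)\le C(1+y-x)$ for $2\le x\le y$. Define
\[
f_x(z)=\frac{M(x+z)}{M(x)}\,e^{-zK'(x)}.
\]
Since $|M(z)|\le M(\re z)$, we have
\begin{equation}\label{growth}
f_x(0)=1,\qquad |f_x(z)|\le\exp\{C|z|(1+|z|)\}\quad\text{for }|z|\le x-2.
\end{equation}
By Jensen's formula, the number of zeros of $M$ in a disc of fixed radius centered at $x$ is bounded for large $x$. Thus, for each $R>0$ and all large $x$, counting multiplicities,
\begin{equation}\label{count}
\#\{z: M(z)=0,\ 1\le\re z\le x,\ |\im z|\le R\}\le C_Rx.
\end{equation}

\emph{The function $g$ has no zeros.} Suppose $g(z_0)=0$. By the open mapping theorem, for large integers $m$ there are $\varepsilon_m\to0$ with $g(z_0+\varepsilon_m)=-aB^{-m}$. They are nonzero because $a\ne0$. The points $z_m=z_0+m\delta+\varepsilon_m$ are then zeros of $r$, and they are distinct for large $m$.

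Fix a positive integer $N$. The poles of $g$ are isolated, and $g(z_m+l)=B^mg(z_0+l+\varepsilon_m)$. Hence, for large $m$, none of the points $z_m+l$ with integer $|l|\le N$ is a pole of $r$. Consider
\[
M(z)=M(z-N)\prod_{l=1}^Nr(z-l)\qquad(\re z>N)
\]
at $z=z_m+j$, where $1\le j\le N$. No factor has a pole, and the factor with $l=j$ vanishes. If several pairs $(m,j)$ give the same point, their values of $j$ differ, so the multiplicities add. With $R=|\im z_0|+1$, the left side of (\ref{count}) is therefore at least $Nx/\delta-O(1)$ as $x\to\infty$. Taking $N>\delta C_R$ gives a contradiction.

\emph{The function $g$ has no poles.} Suppose $z_0$ is a pole. Then $z_m=z_0+m\delta$ is a pole of $r$. For fixed $N$ and large $m$, none of the values $r(z_m+l)=a+B^mg(z_0+l)$ with integer $|l|\le N$ is zero. The identity
\[
M(z)=M(z+N)\Big/\prod_{l=0}^{N-1}r(z+l)
\]
shows that $M$ vanishes at $z_m-j$ for $0\le j<N$, and the multiplicities again add. This contradicts (\ref{count}) in the same way.

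\emph{The function $g$ has finite order.} By (\ref{growth}) and Montel's theorem, a subsequence of $(f_{m\delta})$ converges locally uniformly to an entire function $f$ of order at most 2. We have $f(0)=1$, and $f(1)\ge1$ by convexity of $K$. Passing to the limit in
\[
f_{m\delta}(z+1)=f_{m\delta}(1)f_{m\delta}(z)\,\frac{r(m\delta+z)}{r(m\delta)}
\]
gives $f(z+1)=f(1)f(z)g(z)/g(0)$. Thus the entire function $g$ is a quotient of entire functions of finite order, and so has finite order.

By Hadamard's theorem, $g=e^P$ for a polynomial $P$. Since $P'$ is periodic, it is constant. Hence $r(t)=a+bB^{t/\delta}$ with $a\ne0$, and $X$ is of type (c) or (d).

\medskip\noindent\textbf{Case 3: $B>1$ and $A=0$.}
The continuation of $r$ is now positive on $\R$, so $M$ is finite on $\R$ by (F3). By (\ref{shift}), the function $K(t+\delta)-K(t)-t\log B$ has period 1. Therefore the average
\[
\bar K(t)=\frac1\delta\int_{t-\delta/2}^{t+\delta/2}K(u)\,du
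\]
is a quadratic polynomial with leading coefficient $(\log B)/(2\delta)>0$ plus a bounded function. Convexity gives
\[
0\le\bar K(t)-K(t)\le\delta\{K'(t+\delta/2)-K'(t-\delta/2)\}.
\]
The right side is bounded, by (\ref{sandwich}) and the periodicity of $(\log r)'$. Thus $X$ is nearly normal. We summarize the three cases.

\begin{lemma}\label{L3}
Suppose that $r$, or a real analytic continuation of it along an interval, satisfies (\ref{shift}) on an open interval for some $\delta\ne0$. If $A\ne0$, then $X$ is of one of the types (a)--(d). If $A=0$, then $X$ is nearly normal. If $B=1$, then $X$ is of type (a).
\end{lemma}

\subsection{Identification of the slope}
Consider a second structure with the same distribution of $(Y,W)$. We denote its slope by $\gamma$ and mark its other quantities with a tilde. By (\ref{key}), for some $\varepsilon>0$,
\begin{equation}\label{equal}
r(t)=\tilde r(t),\qquad \phi+\kappa r(t+1)=\tilde\phi+\tilde\kappa\tilde r(t+\gamma)\qquad\text{for }t\in i[-\varepsilon,\varepsilon].
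\end{equation}
For small $\varepsilon$, $r$ is continuous on the rectangle $[0,1]+i[-\varepsilon,\varepsilon]$ and holomorphic inside it. If $\gamma\neq0$, the same holds for $\tilde r$ on the rectangle over the segment between $0$ and $\gamma$.

If $\gamma=0$, then $\tilde r$ is constant, and so is $r$ by (F1), which is false. If $\gamma<0$, Morera's theorem joins $r$ and $\tilde r$ into a function that is holomorphic and nonzero near 0. Its logarithmic derivative at 0 equals both $K'(1)-K'(0+)>0$ and $\tilde K'(\gamma)-\tilde K'(0-)<0$, which is impossible. Hence $\gamma>0$.

By (F1), $r$ and $\tilde r$ agree on the smaller rectangle. They thus define one function on the larger rectangle, which we still call $r$. Applying (F1) to the second equation in (\ref{equal}), we obtain
\[
\phi+\kappa r(t+1)=\tilde\phi+\tilde\kappa r(t+\gamma)\qquad\text{for }-\min(1,\gamma)<t<0.
\]
If $\gamma=1$, this gives $(\tilde\phi,\tilde\alpha)=(\phi,\alpha)$. Otherwise it is (\ref{shift}) with $\delta=1-\gamma$, $A=(\tilde\phi-\phi)/\kappa$ and $B=\tilde\kappa/\kappa$, and Lemma \ref{L3} applies. If $\phi$ is known then $A=0$, and if $\alpha$ is known then $B=1$.

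Suppose that $\gamma\ne1$ and $X$ is not exceptional. Then $A=0$, so $1-\gamma$ is a period of $(\log r)'$. This function is continuous, and it is not constant by Lemma \ref{L2}. Its periods therefore form a discrete group.

For the converse, let $U$ have the distribution $e^{u/2}F(du)/M(1/2)$. Then
\[
N_0(t)=\frac{M(t)M(t+1/2)}{M(1/2)},\qquad N_1(t)=N_0(t+1/2).
\]
Taking $t$ imaginary gives $\E[Y\mid W]=e^{W/2}$. This holds for every distribution of $X$, so the mean function alone never identifies the slope under all errors. If $X$ is exceptional, Table \ref{tab} shows that (\ref{shift}) holds with $\delta=1/2$ and some $B>0$. Then, for $t>0$,
\[
N_2(t)=N_1(t)\{\phi+\kappa A+\kappa B\,r(t+1/2)\}=(\phi+\kappa A)N_0(t+1/2)+\kappa BN_0(t+1).
\]
Hence $\E[Y^2\mid W]=(\phi+\kappa A)e^{W/2}+\kappa Be^W$, and $(Y,W,0)$ is a structure with slope $1/2$. Here $B=1$ for type (a) and $A=0$ for type (e). Returning to the original scale, we have proved the following theorem.

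\begin{theorem}\label{T1}
Consider a structure with $p=1$ and $\beta\ne0$.
\begin{enumerate}
\item[(i)] If $\beta X$ is neither exceptional nor nearly normal, then $(\beta,\phi,\alpha)$ is identified, whatever the distribution of $U$. If it is nearly normal but not exceptional, then the slopes compatible with the distribution of $(Y,W)$ lie in an arithmetic progression.
\item[(ii)] If $\alpha$ is known, then $(\beta,\phi)$ is identified unless $\mu$ has a Gamma distribution. If $\phi$ is known, then $(\beta,\alpha)$ is identified unless $X$ is nearly normal.
\item[(iii)] If $\beta X$ is exceptional, then there is a distribution of $U$ under which $(Y,W)$ itself satisfies (\ref{model}) with slope $\beta/2$. For type (a) the value of $\alpha$ is unchanged, and for type (e) the value of $\phi$ is unchanged.
\end{enumerate}
In particular, when $\alpha$ is known, the slope is identified for every error distribution if and only if $\mu$ is not Gamma distributed.
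\end{theorem}

\subsection{Examples}
\begin{example}\label{E1}
Types (b) and (c) have infinite support contained in a lattice. All other exceptional or nearly normal variables are unbounded on both sides. In all these cases $\mu$ has moments of every positive order. Hence $(\beta,\phi,\alpha)$ is identified in each of the following situations:
\begin{itemize}
\item $X$ is bounded;
\item $X$ is bounded on one side and is not supported on a lattice;
\item $\E[\mu^u]=\infty$ for some $u>2$.
\end{itemize}
The second situation includes the Gamma explanatory variable of \cite{wk}.

In the first two situations, the distribution of $\mu$ is also identified. In the normalized scale, the true and competing structures have the same $r$ on $(0,1)$. If $\mu$ is bounded, then $r$ is analytic on $(0,\infty)$, and (F3) applied to the competitor gives $\E[\tilde\mu^m]=\prod_{j=0}^{m-1}r(j)=\E[\mu^m]$ for all $m$. These moments determine the distribution. If $1/\mu$ is bounded, we use negative moments in the same way. Consequently, if $X$ and $U$ are integrable and $\E[U]$ is known, then $\beta_0=\E[\log\mu]-\beta(\E[W]-\E[U])$ and the distribution of $X$ are identified.
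\end{example}

\begin{example}
The nearly normal case cannot be omitted from Theorem \ref{T1}. Let $X$ have masses proportional to $e^{-j^2/2}$ at the integers. Then $M(t)=e^{t^2/2}P(t)$, where $P$ has least period 1. Let $\beta_0=0$, and let $\beta>1$ not be an integer. The ratio $r(t)=e^{\beta t+\beta^2/2}P(t+\beta)/P(t)$ is not of a form in Lemma \ref{L2}, so $\beta X$ is not exceptional. Put $\gamma=\beta-1$ and take $U\sim N(0,1/\gamma)$. Direct calculation gives
\[
N_1(t)=e^{\beta/2}N_0(t+\gamma),\qquad N_2(t)=\phi N_1(t)+\kappa e^{2\beta}N_0(t+2\gamma).
\]
Thus $(Y,W)$ satisfies (\ref{model}) with slope $\beta-1$. We do not determine exactly which nearly normal distributions admit such an ambiguity.
\end{example}

\section{Identification with several explanatory variables}\label{S4}
We now allow any $p$. The components of $U$ may depend on each other in any way. We assume $\beta\ne0$ and
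\begin{equation}\label{light}
\E[\exp(c|X|^2)]<\infty\qquad\text{for every }c>0,
\end{equation}
which holds, for example, if $X$ is bounded. Then $M$ is entire. Since $t^\top X\le c|X|^2+|t|^2/(4c)$ and $K(t)\ge t^\top\E[X]$, we have $K(t)=o(|t|^2)$. By convexity, $\nabla K(t)=o(|t|)$, and hence $\log r(t)=o(|t|)$.

Define the linear space
\[
D(\beta)=\{\delta\in\R^p:\ \delta^\top\nabla^2K(t)\beta=0\text{ for all }t\in\R^p\}.
\]
Equivalently, $\delta\in D(\beta)$ if
\begin{equation}\label{split}
K(t+u\delta+v\beta)+K(t)=K(t+u\delta)+K(t+v\beta)\qquad(t\in\R^p,\ u,v\in\R).
\end{equation}
In this case $r(t+\delta)=r(t)$. Taking $t=0$ also shows that $\delta^\top X$ and $\beta^\top X$ are independent.

\subsection{Solutions of the shift equation}\label{S41}
Suppose that (\ref{shift}) holds on an open set, and hence on $\R^p$. We show that $\delta\in D(\beta)$. As $r$ is not constant, $B\ne0$. Replacing $\delta$ by $2\delta$, we may assume $B>0$.

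If $B\neq1$, then $r(t+j\delta)=a+B^j\{r(t)-a\}$ for all integers $j$, where $a=A/(1-B)$. The subexponential growth of $r$ forces $r\equiv a$, a contradiction. So $B=1$, and positivity of $r(t+j\delta)=r(t)+jA$ gives $A=0$.

It follows that $v\mapsto K(t+\delta+v\beta)-K(t+v\beta)$ has period 1 for every $t$. By Lemma \ref{L1} it is constant. This in turn says that $u\mapsto K(t+v\beta+u\delta)-K(t+u\delta)$ has period 1 for every $t$ and $v$. A second application of Lemma \ref{L1} gives (\ref{split}).

\subsection{The set of compatible slopes}
Consider a second structure with slope $\gamma$ and the same distribution of $(Y,W)$. For small $\omega\in\R^p$, put $t=i\omega+z\gamma$. The function
\[
z\mapsto e^{\tilde\beta_0}\tilde M(t+\gamma)M(t)-e^{\beta_0}M(t+\beta)\tilde M(t)
\]
is continuous on $0\le\re z\le1$ and holomorphic inside, because $\tilde M(2\gamma)<\infty$. It vanishes for small imaginary $z$ by (\ref{key}), and therefore at $z=1$ by (F1). Thus $\tilde r(i\omega+\gamma)=r(i\omega+\gamma)$. The second equation in (\ref{key}) now gives
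\[
\phi+\kappa r(t+\beta)=\tilde\phi+\tilde\kappa r(t+\gamma)
\]
for small $t\in i\R^p$, and by analyticity for all real $t$. By Section \ref{S41}, $\gamma-\beta\in D(\beta)$. Hence $r(t+\gamma)=r(t+\beta)$, and so $(\tilde\phi,\tilde\alpha)=(\phi,\alpha)$.

Conversely, let $\delta\in D(\beta)$, and suppose that the conditional distribution of $Y$ given $X$ depends only on $\beta^\top X$. Put
\[
\Sigma=\nabla^2K(0),\qquad c=\frac{\Sigma\beta}{\beta^\top\Sigma\beta},\qquad S=I-c\,\delta^\top.
\]
Then $c^\top\beta=1$ and $c^\top\delta=0$. So $S$ is invertible and $(\beta+\delta)^\top SX=\beta^\top X$. Let $X^\circ$ be a copy of $X$ independent of $(X,Y)$. The vectors
\[
(\beta^\top X,\ X+SX^\circ)\qquad\text{and}\qquad(\beta^\top X,\ SX+X^\circ)
\]
have cumulant generating functions $K(t+v\beta)+K(S^\top t)$ and $K(S^\top t+v\beta)+K(t)$ at $(v,t)$. These are equal by (\ref{split}), because $S^\top t=t-(c^\top t)\delta$. The structures $(Y,X,SX^\circ)$ and $(Y,SX,X^\circ)$ therefore give the same distribution of $(Y,W)$. Their slopes are $\beta$ and $\beta+\delta$.

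\subsection{The exceptional slopes}
It remains to see how often $D(\beta)\ne\{0\}$. Fix $d\in\R^p\setminus\{0\}$. The entire function $z\mapsto M(zd)$ has order at most 2. If it had no zero, Hadamard's theorem and $K(t)=o(|t|^2)$ would make $K(zd)$ linear and $d^\top X$ constant. So it has a zero, and this zero has finite multiplicity because $M(0)=1$.

Among all zeros $\zeta\in\C^p$ of $M$, choose one for which the multiplicity $m$ of $z\mapsto M(\zeta+zd)$ at $z=0$ is smallest. Write nearby points as $\zeta+zd+w$, with $w$ in a fixed complex hyperplane complementary to $d$. By Rouch\'e's theorem, for small $w$ there are exactly $m$ zeros $z$, counted with multiplicity, in a fixed small disc. By minimality of $m$, they coincide at one point $z(w)$, which is holomorphic in $w$ by the residue formula. Hence, near $\zeta$,
\[
M=\ell^mG,\qquad \ell=z-z(w),
\]
where $G$ is holomorphic and has no zeros. The vector $\xi=\nabla\ell(\zeta)\in\C^p$ satisfies $d^\top\xi=1$, and its construction does not involve $\beta$.

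Let $\delta\in D(\beta)$, and let $\partial_\delta,\partial_\beta$ denote directional derivatives. The entire function $M\,\partial_\delta\partial_\beta M-\partial_\delta M\,\partial_\beta M$ vanishes on $\R^p$, and hence identically. Dividing by $\ell^{2m-2}G^2$ and evaluating at $\zeta$, we obtain
\begin{equation}\label{normal}
(\delta^\top\xi)(\beta^\top\xi)=0.
\end{equation}

We now construct vectors $\xi_1,\xi_2,\dots$ in this way, each time from a real $d\neq0$ with $d^\top\xi_j=0$ for all earlier $\xi_j$. Each step lowers the dimension of the real annihilator of these vectors. After at most $p$ steps, that annihilator is $\{0\}$. If $\beta^\top\xi_j\neq0$ for every $j$, then (\ref{normal}) gives $D(\beta)=\{0\}$. Each set $\{\beta\in\R^p:\beta^\top\xi_j=0\}$ is a proper subspace. This completes the proof of the next theorem.

\begin{theorem}\label{T2}
Consider a structure in which $X$ satisfies (\ref{light}) and $\beta\neq0$.
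\begin{enumerate}
\item[(i)] For every distribution of $U$, the parameters $\phi$ and $\alpha$ are identified, and every compatible slope lies in $\beta+D(\beta)$.
\item[(ii)] If the conditional distribution of $Y$ depends only on $\beta^\top X$, then each point of $\beta+D(\beta)$ is compatible for some distribution of $U$. In this case, $\beta$ is identified for every error distribution if and only if $D(\beta)=\{0\}$.
\item[(iii)] There are at most $p$ hyperplanes through the origin, depending only on the distribution of $X$, outside which $D(\beta)=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $X$ have independent bounded components with cumulant generating functions $K_j$. Then $\delta^\top\nabla^2K(t)\beta=\sum_j\delta_j\beta_jK_j''(t_j)$, and no $K_j''$ is constant. Hence $D(\beta)=\{0\}$ exactly when every component of $\beta$ is nonzero. The number $p$ in (iii) therefore cannot be reduced.
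\end{example}

\section{A distribution-free corrected estimator}\label{S5}
We finally estimate $\vartheta=(\beta^\top,\phi,\kappa)^\top$ from an i.i.d.\ sample $(Y_i,W_i)$, $i=1,\dots,n$, by matching the empirical versions of the curves in (\ref{key}).

Let $\mathcal T$ and $\mathcal B$ be compact boxes in $\R^p$ with nonempty interiors, with $\beta\neq0$ in the interior of $\mathcal B$. We assume
\begin{equation}\label{mom}
\begin{aligned}
\E[(1+Y^4)e^{2t^\top W}]&<\infty&&\text{for $t$ in a neighborhood of }\mathcal T,\\
\E[(1+Y^2)e^{2t^\top W}]&<\infty&&\text{for $t$ in a neighborhood of }\mathcal T+\mathcal B.
\end{aligned}
\end{equation}
Put $\hat N_j(t)=n^{-1}\sum_iY_i^je^{t^\top W_i}$, $\hat r=\hat N_1/\hat N_0$ and $\hat s=\hat N_2/\hat N_1$. We define $\hat\vartheta=(\hat\beta^\top,\hat\phi,\hat\kappa)^\top$ as a measurable minimizer of
\begin{equation}\label{crit}
\int_{\mathcal T}\{\hat s(t)-c_0-c_1\hat r(t+b)\}^2\,dt\qquad\text{over }(b,c_0,c_1)\in\mathcal B\times\R^2,
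\end{equation}
and arbitrarily if there is none. For fixed $b$, this is a least squares fit of a straight line.

We assume either that $p=1$ and $\beta X$ is neither exceptional nor nearly normal, or that (\ref{light}) holds and $D(\beta)=\{0\}$. By Lemma \ref{L3} and Section \ref{S41}, each assumption implies the following.
\begin{itemize}
\item[(C)] Equation (\ref{shift}) with $\delta\neq0$ holds on no nonempty open set on which both sides are defined.
\end{itemize}

\emph{Consistency.} By (\ref{mom}), the summands of $\hat N_1,\hat N_2$ on $\mathcal T$ are square integrable and Lipschitz in $t$, with square integrable Lipschitz constants. The same holds for $\hat N_0,\hat N_1$ and their gradients on $\mathcal T+\mathcal B$. Such classes of functions, indexed by a bounded subset of $\R^p$, are Donsker \cite[Example 19.7]{vdv}. Since $N_0$ and $N_1$ are bounded away from zero on these sets,
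\begin{equation}\label{unif}
\sup_{\mathcal T}|\hat s-s|+\sup_{\mathcal T+\mathcal B}\bigl(|\hat r-r|+|\nabla\hat r-\nabla r|\bigr)=O_p(n^{-1/2}).
\end{equation}
The function $r(\cdot+b)$ is not constant on $\mathcal T$. By compactness, the Gram matrix of $1$ and $r(\cdot+b)$ in $L^2(\mathcal T)$ is nonsingular uniformly in $b\in\mathcal B$. Hence a minimizer exists with probability tending to one. Moreover, the minimum of (\ref{crit}) over $(c_0,c_1)$ converges in probability, uniformly in $b$, to the continuous function
\[
Q(b)=\min_{c_0,c_1}\int_{\mathcal T}\{\phi+\kappa r(t+\beta)-c_0-c_1r(t+b)\}^2\,dt.
\]
By (C), $Q$ vanishes only at $\beta$. Thus $\hat\beta\to\beta$ in probability, and the least squares formulas give $(\hat\phi,\hat\kappa)\to(\phi,\kappa)$ in probability.

\emph{Asymptotic distribution.} Set
\[
v(t)=\bigl(\kappa\nabla r(t+\beta)^\top,\ 1,\ r(t+\beta)\bigr)^\top,\qquad H=\int_{\mathcal T}v(t)v(t)^\top dt.
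\]
If $H$ were singular, then, as $r$ is not constant, we would have $\partial_\delta r=a_0+a_1r$ on $\mathcal T+\beta$ for some $\delta\ne0$ and constants $a_0,a_1$. Integrating this equation over a short distance in the direction $\delta$ contradicts (C). So $H$ is nonsingular.

Let $\hat e(t)=\hat s(t)-\phi-\kappa\hat r(t+\beta)$. With probability tending to one, $\hat\vartheta$ is an interior minimizer. Its first-order conditions, the mean value theorem and (\ref{unif}) give
\[
\int_{\mathcal T}\{v(t)+o_p(1)\}\bigl[\hat e(t)-\{v(t)+o_p(1)\}^\top(\hat\vartheta-\vartheta)\bigr]dt=0,
\]
where the remainders are uniform in $t$. We have $\hat s-s=(\hat N_2-s\hat N_1)/\hat N_1$ and $\hat r-r=(\hat N_1-r\hat N_0)/\hat N_0$. Hence, uniformly on $\mathcal T$,
\[
\hat e(t)=\frac1n\sum_{i=1}^n\psi_t(Y_i,W_i)+o_p(n^{-1/2})=O_p(n^{-1/2}),
\]
where
\[
\psi_t(y,w)=\frac{y\{y-s(t)\}e^{t^\top w}}{N_1(t)}-\kappa\,\frac{\{y-r(t+\beta)\}e^{(t+\beta)^\top w}}{N_0(t+\beta)}.
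\]
The vector $\Psi=\int_{\mathcal T}v(t)\psi_t\,dt$ has mean zero by (\ref{key}) and a finite covariance matrix $\Omega$ by (\ref{mom}). We conclude that
\[
\hat\vartheta-\vartheta=H^{-1}\frac1n\sum_{i=1}^n\Psi(Y_i,W_i)+o_p(n^{-1/2}),
\]
and the central limit theorem applies.

Finally, replace $\vartheta$ and the functions $N_j$ by their estimates in $H$ and $\Psi$. By (\ref{unif}) and the Lipschitz bounds, $H$ changes by $o_p(1)$, and $\Psi$ changes by at most $o_p(1)$ times a fixed square integrable function. The resulting $\hat H$ and sample covariance matrix $\hat\Omega$ are therefore consistent. We have the following theorem.

\begin{theorem}\label{T3}
Consider a structure with $\beta\neq0$ in the interior of $\mathcal B$, and assume (\ref{mom}). Assume either that $p=1$ and $\beta X$ is neither exceptional nor nearly normal, or that (\ref{light}) holds and $D(\beta)=\{0\}$. Then
\[
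\sqrt n\,(\hat\vartheta-\vartheta)\ \overset{d}{\longrightarrow}\ N(0,\ H^{-1}\Omega H^{-1}),
\]
and $\hat H^{-1}\hat\Omega\hat H^{-1}$ is a consistent estimator of the covariance matrix.
\end{theorem}

The convergence holds at each fixed structure. We do not claim that it is uniform near the exceptions, or that the estimator is efficient.

For $p=1$ and known $\alpha$, we may fix $c_1=\kappa$ in (\ref{crit}). The same proof, with the last component of $v$ deleted, then uses (C) only for $B=1$. The condition on $X$ thus weakens to the requirement that $\mu$ is not Gamma distributed, which admits a normal explanatory variable.

\begin{example}
Let $X\sim\Gamma(k,\lambda)$ with rate $\lambda$, let $\beta\neq0$ satisfy $2\beta<\lambda$, and let $U$ be normal or Gamma, as in \cite{wk}. Let $Y$ given $X$ be Poisson or negative binomial, so that $\E[Y^4\mid X]\le C(1+\mu^4)$. Here
\[
r(t)=e^{\beta_0}\left(\frac{\lambda-t}{\lambda-\beta-t}\right)^k,
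\]
and $\beta X$ is neither exceptional nor nearly normal by Example \ref{E1}. Take $\mathcal B=[-\bar b,\bar b]$ with $\bar b>|\beta|$, and let $\mathcal T$ be any compact interval of positive length in $(-\infty,-2\bar b)$. The expectations in (\ref{mom}) are then bounded in terms of $M$ and $M_U$ at negative arguments, so they are finite. By Theorem \ref{T3}, the slope and both dispersion parameters are estimated at rate $\sqrt n$. The estimator uses neither the Gamma form of $X$ nor the family, mean or variance of $U$.
\end{example}

\begin{thebibliography}{99}
\bibitem{guo} Guo, J.Q., Li, T.: Poisson regression models with errors-in-variables: implication and treatment. J. Statist. Plann. Inference \textbf{104}, 391--401 (2002)
\bibitem{nak} Nakamura, T.: Corrected score function for errors-in-variables models: methodology and application to generalized linear models. Biometrika \textbf{77}, 127--137 (1990)
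\bibitem{kuk} Kukush, A., Schneeweiss, H., Wolf, R.: Three estimators for the Poisson regression model with measurement errors. Statist. Papers \textbf{45}, 351--368 (2004)
\bibitem{wk} Wada, K., Kurosawa, T.: The na\"ive estimator of a Poisson regression model with measurement errors. arXiv:2205.05254 (2022)
\bibitem{wh} Woolsey, N.W., Huang, X.: Debiased inference in error-in-variable problems with non-Gaussian measurement error. arXiv:2505.02754 (2025)
\bibitem{ez} Evdokimov, K.S., Zeleneev, A.: Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311 (2023)
\bibitem{gea} Geary, R.C.: Inherent relations between random variables. Proc. Roy. Irish Acad. A \textbf{47}, 63--76 (1942)
\bibitem{rei} Reiers{\o}l, O.: Identifiability of a linear relation between variables which are subject to error. Econometrica \textbf{18}, 375--389 (1950)
\bibitem{bm} Ben-Moshe, D.: Identification of linear regressions with errors in all variables. Econometric Theory \textbf{37}, 633--663 (2021)
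\bibitem{ngh} Nghiem, L.H., Byrd, M.C., Potgieter, C.J.: Estimation in linear errors-in-variables models with unknown error distribution. Biometrika \textbf{107}, 841--856 (2020)
\bibitem{sh} Schennach, S.M., Hu, Y.: Nonparametric identification and semiparametric estimation of classical measurement error models without side information. J. Amer. Statist. Assoc. \textbf{108}, 177--186 (2013)
\bibitem{gas} Gassiat, \'E., Le Corff, S., Leh\'ericy, L.: Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Statist. \textbf{50}, 303--323 (2022)
\bibitem{wid} Widder, D.V.: The Laplace Transform. Princeton University Press (1941)
\bibitem{bb} Benkherouf, L., Bather, J.A.: Oil exploration: sequential decisions in the face of uncertainty. J. Appl. Probab. \textbf{25}, 529--543 (1988)
\bibitem{chr} Christiansen, J.S.: The moment problem associated with the $q$-Laguerre polynomials. Constr. Approx. \textbf{19}, 1--22 (2003)
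\bibitem{pak} Pakes, A.G.: Length biasing and laws equivalent to the log-normal. J. Math. Anal. Appl. \textbf{197}, 825--854 (1996)
\bibitem{vdv} van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)
\end{thebibliography}

\end{document}
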